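\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Pcal}{\mathcal{P}}

\title[Lossless Storage for Sigma-Delta Quantization]{Analysis of Lossless Storage for Sigma-Delta Quantization of Bandlimited Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Decimation condenses the output of an $r$-th order $\Sigma\Delta$ quantizer to about $r\log_2\lambda$ bits per Nyquist interval, where $\lambda$ is the oversampling ratio. The output itself is lost in the process, and we study the cost of keeping it exactly. Suppose that the quantizer is stable, that it compares one linear form in its state and input with fixed thresholds, and that $\lambda$ is large. We prove that, for \emph{every} bounded bandlimited signal, the output can be stored losslessly at a long-run rate of at most $(r+1)\log_2\lambda+O(1)$ bits per Nyquist interval. For the greedy scheme, no lossless code improves the coefficient $r+1$. Rules with finitely many linear forms still have rate $O(\log\lambda)$. In contrast, the one-bit first order scheme produces at least $2^{N/2}$ words of length $N$ for every $\lambda$. This settles a counting problem raised by Daubechies and Saab. The main tool is a rigidity theorem. In its simplest case, it says that a bounded stationary bandlimited process is periodic if its samples are integers on a set whose density exceeds the Nyquist rate.
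\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Motivation}
An analog-to-digital converter samples a bandlimited signal and turns the samples into symbols from a finite alphabet $\mathscr A$. We measure time in Nyquist intervals and work with the following signals.

\begin{definition}
$\Bcal_A$ is the set of entire functions of exponential type at most $\pi$ that are real and bounded by $A$ on $\RR$.
\end{definition}

Let $f\in\Bcal_A$, $\lambda>1$, and $f_n=f(n/\lambda)$. An $r$-th order $\Sigma\Delta$ scheme produces symbols $q_n\in\mathscr A$ and states $u_n\in\RR$ with
\begin{equation}\label{sd}
(\Delta^ru)_n=f_n-q_n,\qquad (\Delta u)_n=u_n-u_{n-1}.
\end{equation}
It is \emph{stable} if $u$ is bounded. The raw stream $q$ has $\lambda$ symbols per Nyquist interval, while the usual reconstruction error is only of order $\lambda^{-r}$. Decimation \cite{Candy} removes most of this redundancy. One applies a moving average $S_\rho$ of length $\rho$ to the stream $r$ times and keeps every $\rho$-th value.

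\begin{theorem}[Decimation, \cite{DS}]\label{thm:DS}
Consider a stable one-bit $r$-th order scheme, a square integrable $f\in\Bcal_1$, and an odd $\rho$ with $\lambda/\rho$ bounded away from $1$ and $\infty$, $\rho<\lambda$. The values $(S_\rho^rq)_{j\rho}$ determine $f$ up to $O(\lambda^{-r})$. They occupy at most $\frac\lambda\rho\log_2(\rho^r+1)$ bits per Nyquist interval.
\end{theorem}

Lin \cite{Lin1,Lin2} carried this theorem over to finite frames. In all of these results the stream is discarded. It is natural to ask how much has been thrown away: \emph{how many bits does it take to store $q$ exactly?}

For constant inputs, the first order scheme has only $O(N^2)$ output words of length $N$, so $O(\log N)$ bits suffice. Daubechies and Saab \cite[Section I.B]{DS} recall this and point out that no analogous bound is known for bandlimited functions.

The obstacle is that quantization is discontinuous. If the state seldom comes near a threshold, then a fine approximation of $f$ predicts most symbols. But the state can return to a threshold at a positive fraction of all times, as it does for the zero signal. The symbols then record arbitrarily small details of $f$. Moreover, a small bandlimited function can oscillate arbitrarily fast on a finite interval.

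\subsection{Outline and Results}
The question has two different answers. Theorem \ref{thm:count} shows that the number of words is exponential: in the one-bit first order scheme, half of the symbols can be prescribed freely. Nevertheless, Theorem \ref{thm:main} shows that no single signal can sustain this freedom. For stable schemes that test one linear form, every stream has a lossless rate of at most $(r+1)\log_2\lambda+O(1)$. Thus exact storage costs one more multiple of $\log_2\lambda$ than decimation. No randomness or genericity is assumed on the signal or the initial state, and the Lempel--Ziv algorithm meets the bound without knowing the scheme.

Section \ref{prelim} contains preliminaries, and Section \ref{results} contains the statements. Section \ref{zeros} estimates zeros of bandlimited functions. Section \ref{rigid} proves that frequent threshold hits force periodicity. Section \ref{predict} rebuilds the stream from its decimated samples and proves Theorem \ref{thm:count}. The two parts of Theorem \ref{thm:main} are proven in Sections \ref{upper} and \ref{lower}. Section \ref{frames} treats finite frames.

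\section{Preliminaries on $\Sigma\Delta$ Quantization}\label{prelim}

\subsection{Quantization Rules}\label{rules}
We assume $\mathscr A\subset\ZZ$. After rescaling, this includes all mid-rise uniform alphabets.

\begin{definition}
A \emph{rule with $I$ forms} consists of nonzero linear forms $\ell_1,\dots,\ell_I$ on $\RR^{r+1}$, a finite set of thresholds $\Theta\subset\RR$, and a map $\mathcal Q:\{0,1\}^{I\times\Theta}\to\mathscr A$. At time $n\ge1$ the scheme computes
\[
w_n^i=\ell_i(u_{n-1},\dots,u_{n-r},f_n),\qquad b_n^{i,\theta}=\mathbf 1[w_n^i\ge\theta],\qquad q_n=\mathcal Q(b_n),
\]
and then updates $u_n$ by \eqref{sd}. We call $n$ a \emph{tie} for $\ell_i$ if $w_n^i\in\Theta$.
\end{definition}

The \emph{greedy scheme} is the rule with one form given by
\[
w_n=f_n+\sum_{j=1}^r(-1)^{j-1}\binom rju_{n-j},\qquad q_n=\lfloor w_n+\tfrac12\rfloor.
\]
Its initial states lie in $[-\frac12,\frac12)$, and it has enough levels never to overload. Then $u_n\in[-\frac12,\frac12)$ for all $n$. For $r=1$ and inputs in $(0,1)$, it is the one-bit scheme. The one-bit second order linear rules of \cite{Yilmaz} also have $I=1$. The one-bit schemes of arbitrary order in \cite{DD} have $I=r$.

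Each form has a convenient reduced expression. Write $\ell_i=c_0f_n+\sum_{j=1}^r\alpha_ju_{n-j}$. If all $\alpha_j$ vanish, put $s=0$. Otherwise factor
\[
\sum_{j=1}^r\alpha_jz^j=(1-z)^{r-s}\sum_{j=1}^sc_jz^j,\qquad \sum_{j=1}^sc_j\neq0.
\]
With $v=\Delta^{r-s}u$, we have $\Delta^sv_n=f_n-q_n$ and
\begin{equation}\label{reduced}
w_n=c_0f_n+\sum_{j=1}^sc_jv_{n-j}.
\end{equation}
The polynomial
\begin{equation}\label{symbol}
P(z)=c_0(1-z)^s+\sum_{j=1}^sc_jz^j
\end{equation}
satisfies $P(1)\ne0$. Hence, for large $\lambda$,
\begin{equation}\label{nonzero}
P(e^{i\omega})\neq0\quad\text{for }|\omega|\le\pi/\lambda.
\end{equation}

\subsection{Bandlimited Functions}
Let $\Ecal$ be the space of real entire functions of exponential type at most $\pi$ with polynomial growth on $\RR$. Their spectra lie in $[-\pi,\pi]$. Let $Z$ be the delay by one sample, so that $ZF(t)=F(t-1/\lambda)$ and $\Delta=1-Z$. We use four standard facts.

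\begin{itemize}
\item[(F1)] If $0<h<1$, then $F(t)=h\sum_jF(jh)\varphi(t-jh)$ for $F\in\Ecal$. Here $\varphi$ is a Schwartz function whose Fourier transform is $1$ near $[-\pi,\pi]$ and is supported in $(-\pi/h,\pi/h)$.
\item[(F2)] Under \eqref{nonzero}, there is a Schwartz function $K$ with $F=K*P(Z)F$ for $F\in\Ecal$.
\item[(F3)] Given $f\in\Bcal_A$ and values $a_{1-s},\dots,a_0\in[-M,M]$, there is $a\in\Ecal$ with these samples, $\Delta^sa=f$, and $|a(t)|\le C(1+|t|)^s$. The constant depends only on $A,M,s,\lambda$. Within these bounds, $a\to0$ locally uniformly if $f$ and the prescribed values do.
\item[(F4)] If $0\not\equiv G\in\Bcal_A$, then each interval $J\subset[0,T]$ contains at most $|J|+o(T)$ zeros of $G$, uniformly in $J$.
\end{itemize}

For (F3), apply the multiplier $(i\omega/(1-e^{-i\omega/\lambda}))^s$, which is smooth near $[-\pi,\pi]$. Then integrate $s$ times and add a polynomial of degree less than $s$. Fact (F4) follows from the Cartwright--Levinson theorem \cite[Lecture 17]{Levin}: the number of zeros in the right half-plane of modulus at most $T$ is $\delta T+o(T)$, with $\delta\le1$. Zeros are always counted with multiplicity.

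We also use that $H\ge d$ affine inequalities on $\RR^d$ have at most
\begin{equation}\label{cells}
(eH/d)^d
\end{equation}
patterns of truth values.

\subsection{Perspective and Prior Works}

\subsubsection{Counting Output Words}
Words generated by constant inputs are studied in \cite{HIZ,GLV,Ayaz}. Thao and Vetterli \cite{TV96} counted cells of hyperplane arrangements for periodic signals, where the exponent $r+1$ already appears. We use their idea in Section \ref{predict}. On its own it needs a finite dimensional signal space, and Theorem \ref{thm:count} shows that this restriction is essential. The idea behind Section \ref{lower}, that samples near a threshold constrain the signal most, goes back to \cite{TV94}.

\subsubsection{Encoding Quantized Samples}
The encoders in \cite{DS,IS,Lin1,Lin2} aim to approximate the signal rather than to preserve the stream. For quantizers without feedback, logarithmic rates are obtained by recording threshold crossings \cite{CV,CDL}. A $\Sigma\Delta$ stream typically changes value at a fixed fraction of all samples, so that method does not apply directly.

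\subsubsection{Integer Values and Superoscillation}
Borichev, Sodin, and Weiss \cite{BSW} proved that an integer-valued stationary process with a spectral gap is periodic. Theorem \ref{thm:rigid} assumes boundedness, but needs integer values only at a fraction larger than $1/\lambda$ of the sites. The fast local oscillation used in Theorem \ref{thm:count} is known as superoscillation; see \cite{FK}.

\subsection{Notation}
\begin{itemize}
\item $\log$, $\ln$: the binary and natural logarithms.
\item $h_2$: the binary entropy function.
\item $N$, $T=N/\lambda$: the length of a record in samples and in Nyquist intervals.
\item $F_n=F(n/\lambda)$: the samples of a function $F$.
\item $M$: a bound for the state.
\end{itemize}
The space $\Bcal_A$ is compact under locally uniform convergence. The \emph{shift} advances functions by $1/\lambda$ and sequences by one index.

\section{Main Results}\label{results}

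\subsection{The Lossless Rate}
A \emph{limit measure} of a sequence $q$ is a weak limit point of the uniform distributions on its first $N$ shifts. Each limit measure $\mu$ is stationary and has an entropy rate $h(\mu)$.

\begin{definition}
The \emph{lossless rate} of $q$ is $\mathscr R(q)=\lambda\sup_\mu h(\mu)$, where $\mu$ ranges over the limit measures of $q$.
\end{definition}

Let $H_{k,N}$ be the entropy of the empirical distribution of $k$-blocks in $q_1,\dots,q_N$. Ziv and Lempel \cite{ZL} proved that, for every individual sequence, the upper asymptotic rate of their algorithm is at most $\lim_k\limsup_NH_{k,N}/k$ bits per symbol. This number equals $\sup_\mu h(\mu)$. Indeed, the limit measures form a compact set, on which the normalized block entropies are continuous and decrease with $k$. Thus the algorithm stores $q_1,\dots,q_N$ exactly in at most $(\mathscr R(q)+o(1))T$ bits.

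\subsection{Main Theorems}

\begin{theorem}[Lossless Storage]\label{thm:main}
Let $r\ge1$.
\begin{itemize}
\item[(a)] {\bf Every signal:} Fix a rule with $I$ forms and bounds $A,M$. There are $\lambda_0$ and $C$ with the following property. If $\lambda\ge\lambda_0$, $f\in\Bcal_A$, and the states of the scheme satisfy $|u_n|\le M$ for all $n$, then
\[
\mathscr R(q)\le\max\{r+1,2I\}\log\lambda+C.
\]
In particular, $\mathscr R(q)\le(r+1)\log\lambda+C$ when $I=1$.
\item[(b)] {\bf Optimality:} Consider the greedy scheme. Let $\epsilon>0$, and let $\lambda$ be large in terms of $r$ and $\epsilon$. For any injective binary codes $E_N$ on $\mathscr A^N$, there are an initial state and a signal $f\in\Bcal_1$ with values in $(0,1)$ such that
\[
\limsup_{N\to\infty}\frac{\operatorname{length}E_N(q_1,\dots,q_N)}{T}\ge(r+1-\epsilon)\log\lambda.
\]
\end{itemize}
\end{theorem}

The next theorem shows that (a) cannot be obtained by counting all words.

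\begin{theorem}[The Number of Words]\label{thm:count}
Fix $0<A<1$. Let $W_N$ be the number of words $(q_1,\dots,q_N)\in\{\pm1\}^N$ that the scheme
\[
q_n=\operatorname{sign}(u_{n-1}+f_n),\qquad u_n=u_{n-1}+f_n-q_n,\qquad u_0=0,
\]
produces from signals in $\Bcal_A$, where $\operatorname{sign}0=1$.
\begin{itemize}
\item[(a)] {\bf Lower bound:} $W_N\ge2^{\lceil N/2\rceil}$ for every $\lambda$, even if only square integrable signals are allowed.
\item[(b)] {\bf Upper bound:} There is an absolute constant $C$ such that, for $\lambda\ge4$,
\[
\limsup_{N\to\infty}\frac{\log W_N}{N}\le\frac12+\frac{2\log\lambda+C}{\lambda}.
\]
\end{itemize}
\end{theorem}

Thus, to leading order, a fixed-length code for this scheme needs $\lambda/2$ bits per Nyquist interval, while each individual stream needs at most $2\log\lambda$. The gap is explained by the following theorem.

\begin{theorem}[Rigidity]\label{thm:rigid}
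Let $\lambda>1$ and $s\ge0$. Let $P$ be as in \eqref{symbol}, assume \eqref{nonzero}, and let $\Theta$ be finite. Let $(f,v)$ be a random element of $\Bcal_A\times[-M,M]^\ZZ$ with shift-invariant law, such that $\Delta^sv_n-f_n\in\ZZ$ for all $n$. Define $w$ by \eqref{reduced}.

Then, almost surely on the event that $\{n:w_n\in\Theta\}$ has density greater than $1/\lambda$, the function $f$ is an atom of its own law. In particular, it is periodic.
\end{theorem}

\begin{remark}
Take $s=0$, $c_0=1$, $v_n=f_n$, and $\Theta=\ZZ\cap[-A,A]$ to obtain the case stated in the abstract. The threshold is asymptotically sharp. For any integer $p>\lambda$, independent random values $0$ and $1$ on a random coset of $p\ZZ$ can be interpolated by a bounded bandlimited function. The result is stationary and not periodic.
\end{remark}

For finite frames, the greedy stream can be stored exactly by linear means.

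\begin{theorem}[Finite Frames]\label{thm:frames}
Let $E\in\RR^{m\times k}$ be such that every vector $Ex$ has at most $k-1$ sign changes. Quantize $Ex$ by the greedy scheme of order $r$ with zero initial state. Then the $k$ integers $(\Delta^{-r-j}q)_m$, $1\le j\le k$, determine $q$ among the streams of all $x\in\RR^k$.
\end{theorem}

The hypothesis holds for the real harmonic frame that samples trigonometric polynomials of degree $(k-1)/2$, with $k$ odd. For bounded signals, the integers occupy $O(k(k+r)\log m)$ bits.

\begin{remark}[Limitations]
Theorem \ref{thm:main} assumes exact arithmetic. It does not cover imperfect comparators, or the rules of \cite{Gunturk}, which test a differently filtered state. By Theorem \ref{thm:count}, the time needed to approach the rate cannot in general be bounded uniformly in $f$. We prove optimality only for the greedy scheme, and we do not know whether the term $2I$ is needed.
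\end{remark}

\section{Zeros of Bandlimited Functions}\label{zeros}

We start with Jensen's inequality on a slit plane. It will be used both to bound the number of zeros and to show that many zeros make a function small.

\begin{lemma}\label{jensen}
Let $g\in\Ecal$ satisfy $|g(t)|\le A(1+|t|)^s$ on $\RR$. Let $R\ge1$, and let $t_1,\dots,t_n\in(-R,R)$ be zeros of $g$. For $|x|<R$,
\[
|g(x)|\le A(6R)^s\exp\Bigg(\sqrt{R^2-x^2}\,\bigg(\pi-\sum_{j=1}^n\frac{\sqrt{R^2-t_j^2}}{R^2-xt_j}\bigg)\Bigg).
\]
\end{lemma}

\begin{proof}
Let $\Omega=\CC\setminus\{t\in\RR:|t|\ge R\}$. On $\Omega$, take the branch of $\zeta=\sqrt{R^2-z^2}$ with positive real part. Then
\[
\operatorname{Re}\zeta\ge|\operatorname{Im}z|,\qquad |R+\zeta|\ge\max\{1,|z|\}.
\]
The Phragm\'en--Lindel\"of principle gives $|g(z)|\le A2^{s/2}(1+|z|)^se^{\pi|\operatorname{Im}z|}$. Hence $g\,e^{-\pi\zeta}(R+\zeta)^{-s}$ is bounded by $3^sA$ on $\Omega$.

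The function $\psi(z)=\sqrt{(R+z)/(R-z)}$ maps $\Omega$ conformally onto the right half-plane. We may therefore divide by the Blaschke factors $(\psi-\psi(t_j))/(\psi+\psi(t_j))$ without increasing the bound. It remains to note that $|R+\zeta(x)|\le2R$ and
\[
\ln\bigg|\frac{\psi(x)+\psi(t)}{\psi(x)-\psi(t)}\bigg|=\operatorname{artanh}y\ge y,\qquad y=\frac{\sqrt{(R^2-x^2)(R^2-t^2)}}{R^2-xt}.\qedhere
\]
\end{proof}

\begin{lemma}\label{twoends}
Let $G\in\Bcal_A$, and let $J$ be an interval with $|J|\ge2$. If $|G|\ge\epsilon$ at both endpoints, then $G$ has at most $2|J|+2\ln(A/\epsilon)$ zeros in $J$.
\end{lemma}

\begin{proof}
Translate so that $J=(-l,l)$, and put $R=5l/4$. Multiply the bounds of Lemma \ref{jensen} at $x=l$ and $x=-l$. A zero $Rt$ with $|t|\le4/5$ contributes
\[
\frac2R\cdot\frac{\sqrt{1-t^2}}{1-\frac{16}{25}t^2}\ge\frac2R
\]
to the two sums together. If there are $n$ zeros, then $2\ln(\epsilon/A)\le\frac35R(2\pi-2n/R)$. Thus $n\le\pi R+\frac53\ln(A/\epsilon)$, and $\pi R<4l$.
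\end{proof}

The next lemma controls the oscillation of one fixed function on the stretches where it is very small. For $G\in\Bcal_A$, define its \emph{marks} by
\begin{equation}\label{marks}
\sigma_n=\begin{cases}1&\text{if exactly one of $G_{n-1}$, $G_n$ is negative},\\0&\text{otherwise}.\end{cases}
\end{equation}

\begin{lemma}\label{markdensity}
Let $\nu$ be a limit measure of the pair $(G,\sigma)$ on $\Bcal_A\times\{0,1\}^\ZZ$. Denote its coordinates by $(\tilde G,\tilde\sigma)$. Then
\[
\nu(\tilde G\equiv0,\ \tilde\sigma_0=1)\le\frac2\lambda\,\nu(\tilde G\equiv0).
\]
\end{lemma}

\begin{proof}
If $G\equiv0$, there are no marks. Otherwise, each mark $n$ can be assigned a zero in $[\frac{n-1}\lambda,\frac n\lambda]$, with no zero used more often than its multiplicity. Indeed, two marks can compete only for a zero at a sampling point whose two neighboring samples are negative. If that zero is simple, one of the two cells contains another zero in its interior.

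Fix $0<\epsilon<A$ and $S\ge6$. Let $U$ be the union of the components of $\{t\in(0,T):|G(t)|<\epsilon\}$ that have length at least $S$. Apply (F4) to the at most two components that reach $0$ or $T$, and Lemma \ref{twoends} to the others. The number of zeros in $U$ is then at most
\begin{equation}\label{zerosU}
2|U|+\frac{2T}S\ln\frac A\epsilon+o(T).
\end{equation}
Apart from boundedly many indices near the ends, this also bounds the number of marks $n\le N$ such that $|G|<\epsilon$ on $n/\lambda+[-S,S]$. The latter condition defines an open event containing $\{\tilde G\equiv0,\tilde\sigma_0=1\}$.

Let $B$ be the closed event that $|\tilde G|\le\epsilon$ on $[1,S/3]$ or on $[-S/3,-1]$. If $t\in U$, then the $\lfloor\lambda t\rfloor$-th shift of $G$ belongs to $B$. Hence $\limsup|U|/T\le\nu(B)$ along the sequence defining $\nu$. Dividing \eqref{zerosU} by $T$ gives
\[
\lambda\,\nu(\tilde G\equiv0,\ \tilde\sigma_0=1)\le2\nu(B)+\frac2S\ln\frac A\epsilon.
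\]
Let $S\to\infty$ and then $\epsilon\to0$. The events $B$ decrease to the event that $\tilde G$ vanishes on a half-line, which means $\tilde G\equiv0$.
\end{proof}

\section{The Rigidity of Frequent Ties}\label{rigid}

We compare two realizations that are close on a long interval. Most ties of one force exact zeros of their filtered difference. These zeros exceed the Nyquist density, so they make the difference small on a longer interval, and the argument repeats.

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
\emph{Step 1: typical realizations.}
Let $\Lambda=\{n:w_n\in\Theta\}$. Let $\Mcal_\epsilon$ be the set of indices $n$ such that
\[
0<\Big|w_n-\sum_{j=1}^sc_jz_j-\theta\Big|\le\epsilon
\]
for some $\theta\in\Theta$ and some integers $|z_j|\le2M+1$. By the ergodic theorem, $\Lambda$ and $\Mcal_\epsilon$ almost surely have densities, which are the same in both time directions. Only finitely many choices of $\theta,z$ occur, so the events $\{0\in\Mcal_\epsilon\}$ decrease to the empty set. Thus the density of $\Mcal_\epsilon$ tends to $0$ almost surely as $\epsilon\to0$.

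For $0<\xi'<\xi<1$ and $\Gamma\subset\ZZ$, put $t_n=n/\lambda$ and
\[
\Phi_R^\pm(\Gamma)=\sum_{n\in\Gamma,\ |t_n|\le\xi'R}\frac{\sqrt{R^2-t_n^2}}{R^2\mp\xi Rt_n}.
\]
If $\Gamma$ has density $D/\lambda$ in both directions, then
\[
\lim_{R\to\infty}\Phi_R^\pm(\Gamma)=D\int_{-\xi'}^{\xi'}\frac{\sqrt{1-t^2}}{1-\xi t}\,dt.
\]
By Fatou's lemma, the lower limit of this integral as $\xi'\to1$ is at least $\int_{-1}^1\sqrt{(1+t)/(1-t)}\,dt=\pi$. Consequently, up to a null set, the event in the theorem is covered by countably many sets $\mathcal G$ of the form
\begin{equation}\label{good}
\Phi_R^\pm(\Lambda)\ge\pi+2c,\qquad\Phi_R^\pm(\Mcal_\epsilon)\le c\qquad\text{for all }R\ge R_0.
\end{equation}
Here $\xi',\xi,c,\epsilon,R_0$ are positive rationals and $R_0\ge1$. Fix one such set. Constants below may depend on these parameters and on the data of the theorem, but not on the realizations.

\emph{Step 2: exact zeros.}
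Take $(f,v)$ and $(f',v')$ in $\mathcal G$. By (F3), there is $d\in\Ecal$ with
\[
\Delta^sd=f'-f,\qquad d_n=v'_n-v_n\ \ (-s<n\le0),\qquad|d(t)|\le C(1+|t|)^s.
\]
The hypothesis on $\Delta^sv$ implies that $v_n'-v_n-d_n\in\ZZ$ for every $n$. Put $g=P(Z)d$. Choose $0<\epsilon'\le1$ so small that $|g_n|\le\epsilon$ whenever $|d_{n-j}|\le\epsilon'$ for $0\le j\le s$.

Suppose that these inequalities hold at $n$ and that $w_n=\theta\in\Theta$. The integers $z_j=v'_{n-j}-v_{n-j}-d_{n-j}$ satisfy $|z_j|\le2M+1$, and
\[
w_n'-\sum_{j=1}^sc_jz_j-\theta=g_n.
\]
Therefore $g_n=0$, unless $n$ belongs to the set $\Mcal_\epsilon$ of the second realization.

\emph{Step 3: propagation.}
Write $\xi/\xi'=1+3\kappa$, and suppose that
\begin{equation}\label{close}
|d|\le\epsilon'\quad\text{on }[-S-s,S+s].
\end{equation}
For $R_0\le|x|\le(1+3\kappa)S$, apply Lemma \ref{jensen} with $R=|x|/\xi$. Since $\xi'R\le S$, Step 2 and \eqref{good} provide zeros of $g$ of total weight at least $\pi+c$. Hence
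\begin{equation}\label{decay}
|g(x)|\le Ce^{-c'|x|},\qquad R_0\le|x|\le(1+3\kappa)S,
\end{equation}
for some $c'>0$ independent of $S$.

Now let $S\le|t|\le(1+\kappa)S+s$, and write $d(t)=\int K(t-x)g(x)\,dx$ by (F2). For large $S$, estimate \eqref{decay} applies where $|x-t|\le\min\{\kappa,\frac12\}S$. Elsewhere we use the rapid decay of $K$ and the polynomial growth of $g$. This gives $|d(t)|\le C/S$.

Thus there is $S_0$ such that, for $S\ge S_0$, condition \eqref{close} implies the same condition with $(1+\kappa)S$ in place of $S$. If \eqref{close} holds for $S_0$, then \eqref{decay} holds for all large $|x|$. The Fourier transform of $g$ is then real analytic and compactly supported, so $g=0$. It follows that $d=0$ and $f'=f$.

\emph{Step 4: conclusion.}
By (F3), condition \eqref{close} holds for $S_0$ whenever the two realizations are sufficiently close in the compact space $\Bcal_A\times[-M,M]^\ZZ$. Hence $f$ takes only finitely many values on $\mathcal G$. Up to a null set, it therefore takes countably many values on the event in the theorem, and almost surely these values are atoms. Finally, an atom of a shift-invariant probability measure has a finite orbit.
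\end{proof}

\section{From the Decimated Samples to the Stream}\label{predict}

Fix a rule and bounds $A,M$. A \emph{relaxed trajectory} consists of $f\in\Bcal_A$, states $|u_n|\le M$, and bits $b_n^{i,\theta}$. We require \eqref{sd} with $q_n=\mathcal Q(b_n)$, and
\[
b_n^{i,\theta}=1\ \text{ if }w_n^i>\theta,\qquad b_n^{i,\theta}=0\ \text{ if }w_n^i<\theta.
\]
The outcome at a tie is left free. These conditions are closed under limits.

A \emph{predictor} is a deterministic procedure that writes $q_1,\dots,q_N$ in order. Along the way, it may ask for some of the bits $b_n^{i,\theta}$.

\begin{lemma}\label{predictors}
Let $\lambda\ge4$, and let $\epsilon>0$ be less than half the distance between any two thresholds. There is a family $\Pcal_N$ of predictors with
\[
\log|\Pcal_N|\le(T+o(T))\big((r+1)\log\lambda+C\big)
\]
and the following property. Every relaxed trajectory is reproduced by a predictor in $\Pcal_N$ that asks for $b_n^{i,\theta}$ only when $|w_n^i-\theta|<\epsilon$. The constant $C$ depends only on the rule, $A$, and $M$.

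For trajectories with one fixed signal $f$, a family of size polynomial in $N$ suffices.
\end{lemma}

\begin{proof}
Define integers $Q_n$ by $Q_n=0$ for $-r<n\le0$ and $\Delta^rQ_n=q_n$ for $n\ge1$. By (F3), the numbers $a_n=u_n+Q_n$ are samples of some $a\in\Ecal$ with $\Delta^ra=f$ and $|a(t)|\le C_\lambda(1+|t|)^r$. We have
\begin{equation}\label{wformula}
w_n^i=(L_ia)_n-\ell_i(Q_{n-1},\dots,Q_{n-r},0),
\end{equation}
where $(L_ia)_n=\ell_i(a_{n-1},\dots,a_{n-r},\Delta^ra_n)$.

Apply (F1) with $h<1$ and retain only the nodes in $[-\sqrt T,T+\sqrt T]$. The truncation error at the samples $-r<n\le N$ tends to $0$, uniformly over trajectories. Letting $h\to1$ slowly, we obtain a linear space $V$ of dimension $d=T+o(T)$ with the following property. Each trajectory has an approximant $\tilde a\in V$ such that
\[
|a_n-\tilde a_n|\le1\ \ (0\le n\le N),\qquad|L_i(a-\tilde a)_n|\le\epsilon/4\ \ (1\le n\le N).
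\]
A predictor is specified by three records.

\emph{The decimated record.}
Let $\rho=\lfloor\lambda/2\rfloor$, and record $Q_{j\rho}$ for $0\le j\rho\le N$. The first $r$ values have a number of possibilities independent of $N$. The remaining values are determined by
\[
e_j=\big((1-Z^\rho)^rQ\big)_{j\rho}=\rho^r(S_\rho^rq)_{j\rho},\qquad j\ge r,
\]
where $S_\rho=\rho^{-1}(1+Z+\dots+Z^{\rho-1})$. There are at most $4T$ of these integers, and each is $O(\lambda^r)$. Each differs by at most $2^r(M+1)$ from the linear functional $((1-Z^\rho)^r\tilde a)_{j\rho}$. The integer parts of these functionals are determined by $O(T\lambda^r)$ affine inequalities on $V$. By \eqref{cells}, there are at most $(C\lambda^r)^{T+o(T)}$ decimated records.

\emph{The boundary record.}
Record $q_n$ when $n\le\lambda\sqrt T$ or $n>N-\lambda\sqrt T$. This takes $o(T)$ bits. Call the remaining indices interior.

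\emph{The comparison record.}
Two trajectories with the same decimated record satisfy $|a_{j\rho}-a'_{j\rho}|\le2M$. Apply (F1) with $h=\rho/\lambda\in[\frac14,\frac12]$ and one fixed kernel. For large $T$, this gives $|a_{n-j}-a'_{n-j}|\le C$ for interior $n$ and $1\le j\le r$. Hence the decimated record confines $(Q_{n-1},\dots,Q_{n-r})$ to a set $\mathcal Z_n\subset\ZZ^r$ with at most $C$ elements.

For every interior $n$, every $i,\theta$, and every $z\in\mathcal Z_n$, record the truth values of the two inequalities
\begin{equation}\label{tests}
(L_i\tilde a)_n-\ell_i(z,0)\ge\theta\pm\epsilon/2.
\end{equation}
These are $O(\lambda T)$ affine inequalities on $V$. By \eqref{cells}, there are at most $(C\lambda)^{T+o(T)}$ comparison records for each decimated record.

The predictor proceeds as follows. At a boundary index it copies $q_n$. At an interior index it already knows $z=(Q_{n-1},\dots,Q_{n-r})$. If the two inequalities \eqref{tests} have the same truth value, then that value is $b_n^{i,\theta}$, by \eqref{wformula}. Otherwise $|w_n^i-\theta|<\epsilon$, and the predictor asks for the bit. It then computes $q_n$ and $Q_n$.

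If $f$ is fixed, the samples of $a$ lie in an affine space of dimension $r$, and we take $\tilde a=a$. Only the comparison record is needed, for all $n\le N$ and all $z$ with entries $O(N^r)$. By \eqref{cells}, it has polynomially many values.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
(a) Put $a_n=f_1+\dots+f_n$, and suppose that $|a_n|<1$ for $n\le N$. By induction,
\[
q_{2j-1}=\operatorname{sign}a_{2j-1},\qquad q_{2j}=-q_{2j-1},\qquad u_{2j}=a_{2j}.
\]
Evaluations at distinct points are linearly independent on the real Paley--Wiener space. We can therefore prescribe the signs of all $a_{2j-1}$ with $2j-1\le N$. Multiplying $f$ by a small positive number ensures $f\in\Bcal_A$ and $|a_n|<1$.

(b) Here $M=1$ and $w_{n+1}=w_n-q_n+f_{n+1}$. Take $\epsilon<(1-A)/2$. Then $|w_n|<\epsilon$ cannot hold at two consecutive indices. Each predictor in Lemma \ref{predictors} thus needs at most $\lceil N/2\rceil$ answers, and $W_N\le2^{\lceil N/2\rceil}|\Pcal_N|$.
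\end{proof}

\section{Lossless Storage for Every Signal}\label{upper}

In a limit measure, near misses of a threshold have negligible density, but ties may not. If ties are sparse, we store their outcomes. If they are frequent, Theorem \ref{thm:rigid} supplies a periodic function against which the original signal can be compared.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Choose $\lambda_0\ge4$ so that the polynomials $P_1,\dots,P_I$ of the reduced forms satisfy \eqref{nonzero} for $\lambda\ge\lambda_0$. Denote the given trajectory by $(f^*,u^*,b^*)$, and extend its sequences arbitrarily to earlier times within their bounds.

Fix a limit measure of its stream. After passing to a subsequence, this is the law of $q$ under a limit measure $\mu$ of $(f^*,u^*,b^*)$. The measure $\mu$ is shift-invariant and is supported on two-sided relaxed trajectories.

\emph{Step 1: periodic comparison functions.}
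Let $f^1,f^2,\dots$ be the distinct atoms of the law of $f$. The list may be finite or empty. Each atom is periodic, and the shift permutes the list. Put
\[
F^{*j}=f^*-f^j,\qquad G^{*ij}=P_i(Z)F^{*j},
\]
and let $\sigma^{*ij}$ be the marks \eqref{marks} of $G^{*ij}$. Adjoin all $F^{*j}$ and $\sigma^{*ij}$ to the trajectory. By a diagonal argument, $\mu$ extends to a limit measure of the enlarged trajectory. Denote the new coordinates by $F^j$ and $\sigma^{ij}$.

The events $B_j=\{F^j\equiv0\}$ are shift-invariant. As $f^j$ runs through one periodic orbit, the coordinates $f-F^j$ run bijectively through the same orbit. Thus the $B_j$ partition the event that $f$ is an atom. By (F2), $P_i(Z)F^j\equiv0$ exactly on $B_j$. Lemma \ref{markdensity} therefore gives
\begin{equation}\label{fewmarks}
\mu(B_j\cap\{\sigma_0^{ij}=1\})\le\frac2\lambda\,\mu(B_j).
\end{equation}

The entropy rate of $q$ under $\mu$ is the average of its entropy rates $h(\nu)$ under the ergodic components $\nu$. To bound $h(\nu)$, it suffices to count a set of $N$-words whose probability tends to $1$.

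\emph{Step 2: components outside $\bigcup_jB_j$.}
Apply Theorem \ref{thm:rigid} to $\mu$ and each reduced form. In almost every such component, the ties of each form have density at most $1/\lambda$. By the ergodic theorem, with probability tending to $1$, the predictor of Lemma \ref{predictors} asks for at most
\[
N\Big(\sum_i\nu\big(\operatorname{dist}(w_0^i,\Theta)<\epsilon\big)+o(1)\Big)
\]
bits. Count the predictors and their possible answers, and then let $\epsilon\to0$. We obtain
\begin{equation}\label{aperiodic}
\lambda h(\nu)\le(r+1)\log\lambda+C+I.
\end{equation}

\emph{Step 3: outcomes of ties on $B_j$.}
Fix $i$ and a point of $B_j$ in the support of $\mu$. At each tie $w_n^i=\theta$ with $1\le n\le N$, read the bit $b_n^{i,\theta}$. We claim that this binary sequence changes value at most
\begin{equation}\label{changes}
r+\sum_{n=1}^N\sigma_n^{ij}
\end{equation}
times.

The point is a limit of arbitrarily late shifts of the enlarged original trajectory. Choose one such shift, denoted by primes, for which $b$ and $\sigma^{ij}$ agree with those of the point on $[-2r,N]$. The function $f^j$ has only finitely many shifts, and $F^j\equiv0$ at the point. We may therefore also require that the corresponding shift of $f^j$ equal $f$. Then $G'=P_i(Z)(f'-f)$ is the corresponding shift of $G^{*ij}$.

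Use the reduced form \eqref{reduced}, and put $d=v'-v$. The streams agree on the window, so there $\Delta^sd_n=f'_n-f_n$. Consequently $g_n=w_n'-w_n$ satisfies
\[
g_n=(P_i(Z)d)_n,\qquad\Delta^sg_n=G'_n\qquad(1\le n\le N).
\]
The primed trajectory follows the exact rule. Its outcome at a tie of the limit point is therefore $\mathbf 1[g_n\ge0]$.

If $s=0$, the claim follows from \eqref{marks}. Suppose that $s\ge1$ and that the outcomes change $k$ times. For small $\eta>0$, the sequence $g+\eta$ has at least $k$ strict sign changes on $[1,N]$. Taking a difference loses at most one strict sign change, so $\Delta^sg=G'$ has at least $k-s$ of them. Each requires a separate mark, which proves the claim.

\emph{Step 4: components inside $B_j$.}
In such a component, $f$ takes finitely many values. By Lemma \ref{predictors}, polynomially many predictors suffice. Put
\[
p_i=\nu(\sigma_0^{ij}=1),\qquad\eta_i=\nu\big(0<\operatorname{dist}(w_0^i,\Theta)<\epsilon\big).
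\]
List the answers for the form $\ell_i$ in time order. Each answer that does not come from a tie adds at most two changes to \eqref{changes}. Thus, with probability tending to $1$, the list has at most $(p_i+2\eta_i+o(1))N$ changes. Pad it to length $N$ without adding changes.

Let $\bar h(p)=h_2(\min\{p,\frac12\})$. There are at most $2^{N\bar h(p)+o(N)}$ binary strings of length $N$ with at most $pN$ changes. Since $\eta_i\to0$ as $\epsilon\to0$, we get $h(\nu)\le\sum_i\bar h(p_i)$.

The function $\bar h$ is concave and nondecreasing. By \eqref{fewmarks}, the average of $\lambda h(\nu)$ over the components in $B_j$ is at most
\begin{equation}\label{periodic}
I\lambda\,h_2(2/\lambda)\le2I\log(e\lambda/2).
\end{equation}
Averaging \eqref{aperiodic} and \eqref{periodic} proves the asserted bound for the chosen limit measure. The constants do not depend on that choice.
\end{proof}

\section{Optimality for the Greedy Scheme}\label{lower}

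\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Fix $\tau>1$. There is a real Schwartz function $\phi\in\Ecal$ with $\phi(0)=1$ and $\phi(j\tau)=0$ for $j\neq0$. For example, multiply $\sin(\pi t/\tau)/(\pi t/\tau)$ by a Schwartz function of sufficiently narrow spectrum.

Let $\xi_j$, $j\in\ZZ$, and $\vartheta_0$ be uniform on $[0,1]$. Let $\vartheta_1$ be uniform on $[0,\frac14]$, with all these variables independent. Put
\[
a(t)=\beta\lambda^r\sum_j\xi_j\phi(t-j\tau)+\frac{(\lambda t)^r}{4\,r!}+\vartheta_0+\vartheta_1\lambda t,\qquad f=\Delta^ra.
\]
If $\beta>0$ is small in terms of $\phi$ and $r$, then $f\in\Bcal_1$ takes values in $[\frac18,\frac58]$. The sequences
\[
Q_n=\lfloor a_n+\tfrac12\rfloor,\qquad u_n=a_n-Q_n,\qquad q=\Delta^rQ
\]
form a trajectory of the greedy scheme.

Let $\psi_j=\sup_{|t|\le1}|\phi'(j\tau+t)|$. Choose $0<\kappa<1$ with $\kappa\sum_j\psi_j\le\frac12$. Consider the indices $n$ with $|n/\lambda-j\tau|\le\kappa$. For large $\lambda$, there are at least $\kappa\lambda$ of them. Let $\delta_j$ be the least $\delta$ such that one of them has $u_n\ge\frac12-\delta$ and one has $u_n\le-\frac12+\delta$.

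If $(\vartheta_0,\vartheta_1)$ were uniform modulo $1$, then, given $\xi$, the states $u_n$ would be uniform and pairwise independent. The actual law has density at most $4$ with respect to that one. Chebyshev's inequality, applied to the number of visits to each of the two intervals, gives
\begin{equation}\label{gaps}
\Pr(\delta_j>\delta)\le\frac8{\kappa\lambda\delta},\qquad\text{so}\qquad\EE\delta_j\le\frac{C\log\lambda}\lambda.
\end{equation}

Fix $J$, and let $N=\lceil\lambda(J\tau+1)\rceil$. Let $\mathcal D$ consist of $\vartheta_0,\vartheta_1$, the integers $Q_1,\dots,Q_N$, and the $\xi_j$ with $j\notin[1,J]$. Let $\xi'$ be a conditionally independent copy of $\xi$ given $\mathcal D$, and put $g=a'-a$.

For $1\le n\le N$, both $u_n$ and $u_n+g_n$ lie in $[-\frac12,\frac12)$. Thus, for $1\le j\le J$, we have $g\le\delta_j$ at one point of $[j\tau-\kappa,j\tau+\kappa]$ and $g\ge-\delta_j$ at another. By continuity, $|g|\le\delta_j$ somewhere in that interval. The coefficients $x_j=g(j\tau)=\beta\lambda^r(\xi_j'-\xi_j)$ therefore satisfy
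\[
|x_j|\le\delta_j+\kappa\sum_{k=1}^J\psi_{j-k}|x_k|.
\]
Summing gives $\sum_j|x_j|\le2\sum_j\delta_j$. By \eqref{gaps},
\[
\frac1J\sum_{j=1}^J\EE|\xi_j-\xi_j'|\le\frac{C\log\lambda}{\lambda^{r+1}}.
\]

The differential entropy of $(\xi_1,\dots,\xi_J)$ is zero. Given $\mathcal D$, it is at most the differential entropy of $(\xi_j-\xi_j')_{j\le J}$. The Laplace distribution maximizes entropy for a given mean absolute value, so this is at most $J\log(C\lambda^{-r-1}\log\lambda)$. The variables in $\mathcal D$ other than the $Q_n$ are independent of $(\xi_1,\dots,\xi_J)$. Hence
\[
H(Q_1,\dots,Q_N)\ge J\big((r+1)\log\lambda-\log\log\lambda-C\big).
\]
The initial values $Q_{1-r},\dots,Q_0$ have entropy bounded independently of $N$. So the same bound holds for $H(q_1,\dots,q_N)$, up to a term independent of $N$.

Modify $E_N$ to use the shorter of its own codeword and a plain listing, with one flag bit. Its lengths are now $O(N)$, and none has increased by more than one. An injective code with such lengths has expected length at least the entropy minus $O(\log N)$. By Fatou's lemma, the expectation of the upper limit of its length divided by $T$ is at least
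\[
\tau^{-1}\big((r+1)\log\lambda-\log\log\lambda-C\big).
\]
Some realization attains at least this value. Choose $\tau$ close to $1$, and then take $\lambda$ large.
\end{proof}

\section{Exact Storage on Finite Frames}\label{frames}

The following positivity argument is of the kind used for threshold functions in \cite{Chow} and for digital lines in \cite{MSZ}.

\begin{proof}[Proof of Theorem \ref{thm:frames}]
Let $a=\Delta^{-r}Ex$ and $Q=\Delta^{-r}q$. For the greedy scheme, $Q_n=\lfloor a_n+\frac12\rfloor$. Take a second signal $x'$ with the same $k$ integers, and put $D=Q-Q'$.

Forming partial sums does not increase the number of sign changes, so $a-a'$ has at most $k-1$ of them. Rounding is monotone, so every nonzero $D_n$ has the sign of $a_n-a_n'$. Hence there is a polynomial $p$ of degree at most $k-1$ with $p(n)D_n>0$ whenever $D_n\ne0$.

On the other hand,
\[
0=(\Delta^{-j}D)_m=\sum_{n=1}^m\binom{m-n+j-1}{j-1}D_n,\qquad1\le j\le k.
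\]
These binomial coefficients span the polynomials in $n$ of degree at most $k-1$. Thus $\sum_np(n)D_n=0$, which forces $D=0$ and $q=q'$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ayaz} U. Ayaz, \emph{Sigma-delta quantization and Sturmian words}, Master's thesis, University of British Columbia, 2009.

\bibitem{BSW} A. Borichev, M. Sodin, and B. Weiss, \emph{Spectra of stationary processes on $\ZZ$}, in 50 Years with Hardy Spaces, Oper. Theory Adv. Appl. \textbf{261}, Birkh\"auser, 2018, 141--157.

\bibitem{Candy} J. C. Candy, \emph{Decimation for sigma delta modulation}, IEEE Trans. Commun. \textbf{34} (1986), 72--76.

\bibitem{Chow} C. K. Chow, \emph{On the characterization of threshold functions}, Proc. Symposium on Switching Circuit Theory and Logical Design, 1961, 34--38.

\bibitem{CDL} Z. Cvetkovi\'c, I. Daubechies, and B. F. Logan, \emph{Single-bit oversampled A/D conversion with exponential accuracy in the bit rate}, IEEE Trans. Inform. Theory \textbf{53} (2007), 3979--3989.

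\bibitem{CV} Z. Cvetkovi\'c and M. Vetterli, \emph{Error-rate characteristics of oversampled analog-to-digital conversion}, IEEE Trans. Inform. Theory \textbf{44} (1998), 1961--1964.

\bibitem{DD} I. Daubechies and R. DeVore, \emph{Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order}, Ann. of Math. \textbf{158} (2003), 679--710.

\bibitem{DS} I. Daubechies and R. Saab, \emph{A deterministic analysis of decimation for sigma-delta quantization of bandlimited functions}, IEEE Signal Process. Lett. \textbf{22} (2015), 2093--2096; arXiv:1506.00179.

\bibitem{FK} P. J. S. G. Ferreira and A. Kempf, \emph{Superoscillations: faster than the Nyquist rate}, IEEE Trans. Signal Process. \textbf{54} (2006), 3732--3740.

\bibitem{Gunturk} C. S. G\"unt\"urk, \emph{One-bit sigma-delta quantization with exponential accuracy}, Comm. Pure Appl. Math. \textbf{56} (2003), 1608--1630.

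\bibitem{GLV} C. S. G\"unt\"urk, J. C. Lagarias, and V. A. Vaishampayan, \emph{On the robustness of single-loop sigma-delta modulation}, IEEE Trans. Inform. Theory \textbf{47} (2001), 1735--1744.

\bibitem{HIZ} S. Hein, K. Ibraham, and A. Zakhor, \emph{New properties of sigma-delta modulators with dc inputs}, IEEE Trans. Commun. \textbf{40} (1992), 1375--1387.

\bibitem{IS} M. Iwen and R. Saab, \emph{Near-optimal encoding for sigma-delta quantization of finite frame expansions}, J. Fourier Anal. Appl. \textbf{19} (2013), 1255--1273.

\bibitem{Levin} B. Ya. Levin, \emph{Lectures on Entire Functions}, Transl. Math. Monogr. \textbf{150}, Amer. Math. Soc., 1996.

\bibitem{Lin1} K.-C. Lin, \emph{Analysis of decimation on finite frames with sigma-delta quantization}, arXiv:1803.02921.

\bibitem{Lin2} K.-C. Lin, \emph{Adapted decimation on finite frames for arbitrary orders of sigma-delta quantization}, arXiv:1902.05976.

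\bibitem{MSZ} R. A. Melter, I. Stojmenovi\'c, and J. \v Zuni\'c, \emph{A new characterization of digital lines by least square fits}, Pattern Recognition Lett. \textbf{14} (1993), 83--88.

\bibitem{TV94} N. T. Thao and M. Vetterli, \emph{Deterministic analysis of oversampled A/D conversion and decoding improvement based on consistent estimates}, IEEE Trans. Signal Process. \textbf{42} (1994), 519--531.

\bibitem{TV96} N. T. Thao and M. Vetterli, \emph{Lower bound on the mean-squared error in oversampled quantization of periodic signals using vector quantization analysis}, IEEE Trans. Inform. Theory \textbf{42} (1996), 469--479.

\bibitem{Yilmaz} \"O. Y{\i}lmaz, \emph{Stability analysis for several second-order sigma-delta methods of coarse quantization of bandlimited functions}, Constr. Approx. \textbf{18} (2002), 599--623.

\bibitem{ZL} J. Ziv and A. Lempel, \emph{Compression of individual sequences via variable-rate coding}, IEEE Trans. Inform. Theory \textbf{24} (1978), 530--536.

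\end{thebibliography}

\end{document}
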